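# Optimal determination of the cointegration rank in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the cointegration rank $r$ of an $m$-dimensional vector error correction model (VECM) can be determined from $T$ observations when $r$ is unrestricted. The answer depends on $n=\kappa T$, where $\kappa$ is the speed of error correction. For $m\le cn$ we select the rank exactly, with error probability at most $e^{-cn}$, under martingale difference errors with only two moments. Both the range and the exponent are of optimal order. This improves the rank selection theorem of Liang and Schienle (2019), which requires $m=O(T^{1/4-\varepsilon})$ and independent error components with $4+\delta$ moments. We then find the minimax error in larger systems, where exact selection is impossible. Just beyond proportional growth it equals $m^{1-(a+o(1))/\log(m/n)}$ with an explicit constant $a$. On the polynomial scale it is an explicit fraction of $m$, which jumps at $m=n^3,n^2,n^{5/3},\dots$

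*JEL classification:* C32, C52

*Keywords:* High-dimensional time series; VECM; Cointegration rank; Minimax risk; Heavy tails

## 1. Introduction

In a large system of prices, interest rates or credit spreads, the cointegration rank counts the long-run equilibria that tie the series together. It has to be chosen before a VECM can be fitted. The number of series is often comparable to the number of observations or larger, and the shocks are heavy-tailed and share a common volatility. It is therefore useful to know up to which dimension the rank can be found exactly, and how large an error is unavoidable beyond that point.

This paper answers both questions. Our starting point is Theorem 2.3 of Liang and Schienle (2019), together with its extension to dependent errors in their Theorem 4.4. They select the rank consistently by an adaptive group Lasso if $m=O(T^{1/4-\varepsilon})$, the rank obeys a growth restriction, and the innovations have independent components with $4+\delta$ moments. Their bound on the error probability is polynomial in $T$. We obtain exact selection of any rank for $m$ up to a constant multiple of the effective sample size $n$. The innovations need two moments and may have dependent components, and the error probability is exponentially small. Up to constants, no procedure has a larger range or a better exponent. For larger $m$ we determine the minimax value of $\mathbf E|\hat r-r|$, with exact constants. In particular, the share $r/m$ can be estimated consistently if and only if $m\le n^{1+o(1)}$.

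Shrinkage determination of a VECM was developed in fixed dimension by Liao and Phillips (2015), and Chen and Schienle (2024) give an elementwise version for growing systems. For unrestricted rank, the widest range we know of in the literature is that of Zhang et al. (2019), who need $m=o(T^{1/2-\tau})$ for some $\tau>0$. Larger dimensions have been reached for a fixed number of stochastic trends, see Bai (2004), Barigozzi and Trapani (2018) and Gao and Tsay (2021). Barigozzi et al. (2024) treat heavy tails, also for a fixed number of trends. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) analyze cointegration tests with $m$ proportional to $T$ when the rank is zero or small relative to $m$.

Several of our tools are borrowed. Reading the rank from the long-run covariance matrix goes back to Phillips and Ouliaris (1988). Our selection rule adapts the small-ball method of Koltchinskii and Mendelson (2015), and its proof perturbs directions at random in the spirit of Oliveira (2016). Cycle statistics for spectral moments of independent data are due to Li et al. (2014) and Kong and Valiant (2017). The pairing of polynomial approximation with moment matching follows Lepski et al. (1999), Cai and Low (2011) and especially the work of Wu and Yang (2019) on support size. The exponents at which our risk jumps also appear in the study of Wishart matrices by Chételat and Wells (2019).

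Section 2 treats exact selection and Section 3 the minimax error in larger systems. Section 4 covers weakly dependent errors, and Section 5 concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\#$ for cardinality. Total variation distance is denoted by TV, and $(a)_j=a(a+1)\cdots(a+j-1)$. Two numbers $\chi>1$ and $M\ge\max(2,\sqrt\chi)$ are fixed throughout. The positive constants $c$ and $C$ depend only on these and may change from line to line.

## 2. Cointegration rank selection

### 2.1. Set-up and assumptions

We observe $Y_0,\dots,Y_T\in\mathbb R^m$ from

$$\Delta Y_t=\Pi Y_{t-1}+B_1\Delta Y_{t-1}+\dots+B_p\Delta Y_{t-p}+u_t, \tag{1}$$

where $\Pi=\alpha\beta'$ has rank $r$ and $\beta'\beta=I_r$. Let $\alpha_\perp,\beta_\perp$ be orthonormal complements, $\Gamma=I_m-\sum_jB_j$ and $\Xi=\beta_\perp(\alpha_\perp'\Gamma\beta_\perp)^{-1}\alpha_\perp'$. Under the usual $I(1)$ conditions, with $\beta'Y_t$ and $\Delta Y_t$ started in the infinite past, Granger's representation (Johansen, 1995, Theorem 4.2) reads

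$$Y_t=Y^*+\Xi\sum_{i=1}^tu_i+\sum_{j\ge0}\Phi_ju_{t-j}. \tag{2}$$

Here $Y^*$ does not depend on $t$ and the $\Phi_j$ decay geometrically. We work with the more general form

$$Y_t=Y^*+F\sum_{i=1}^te_i+N_t+\nu_t,\qquad N_t=\sum_{j\ge0}\Psi_je_{t-j}, \tag{3}$$

where $e_t$ may have any finite dimension. We put $\Omega=FF'$ and $r=\dim\ker\Omega$. If $u_t=\Sigma^{1/2}e_t$ with $\Sigma$ nonsingular, then $F=\Xi\Sigma^{1/2}$, $\Psi_j=\Phi_j\Sigma^{1/2}$ and $\nu_t=0$, and $\ker\Omega$ is the span of $\beta$. The remainder $\nu_t$ is needed in Section 4.

**Assumption 2.1.** The $e_t$, $t\in\mathbb Z$, are martingale differences for a filtration $(\mathcal F_t)$. For every unit vector $x$, almost surely,

$$\mathbf E[(x'e_t)^2\mid\mathcal F_{t-1}]\le1,\qquad \mathbf E[\,|x'e_t|\mid\mathcal F_{t-1}]\ge 1/M .$$

The components of $e_t$ may be dependent, and the conditional covariance may move randomly between fixed bounds. Independent standardized components with bounded fourth moments are a special case, by Hölder's inequality.

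**Assumption 2.2.**

1. The non-zero eigenvalues of $\Omega$ lie in $[1,\chi]$.
2. $\|\Psi_j\|\le Me^{-\kappa j}$ for all $j$, where $\kappa\in(0,1/2]$.
3. $\nu_t$ is $\mathcal F_t$-measurable and $\mathbf E\|\nu_t\|^2\le v$ for all $t$.

After a choice of units, part 1 follows from the bounds on $\Sigma$, $\Sigma^{-1}$, the $B_j$ and $(\alpha_\perp'\Gamma\beta_\perp)^{-1}$ imposed by Liang and Schienle. Part 2 defines the speed of error correction $\kappa$, which may tend to zero. For example, if $p=0$ and $\Pi$ is symmetric with eigenvalues in $[-1,0]$, one can take $\kappa$ to be the smallest singular value of $\alpha$, capped at $1/2$. We call

$$n=\kappa T$$

the effective sample size. The lag order is unrestricted and need not be known.

### 2.2. Exceedance counts for rank selection: Idea, procedure and statistical results

Choose an integer block length $h$, and set $L=\kappa h$, $K=\lfloor T/h\rfloor$ and

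$$D_i=h^{-1/2}(Y_{ih}-Y_{(i-1)h}),\qquad i=1,\dots,K .$$

For large $L$, the projection $x'D_i$ is usually small if $x$ is a cointegrating vector, and it is of order one in a trend direction. With two moments only, a few blocks can dominate a sum of squares. We therefore count exceedances instead. Given $\tau,\gamma>0$, call a subspace $\mathcal V\subset\mathbb R^m$ *quiet* if

$$\#\{i\le K:|x'D_i|>\tau\}\le\gamma K\quad\text{for every unit vector }x\in\mathcal V,$$

and define

$$\hat r=\max\{\dim\mathcal V:\mathcal V\text{ is quiet}\}. \tag{4}$$

**Theorem 2.1.** *There are $\tau,\gamma>0$, depending only on $M$, with the following property. Under Assumptions 2.1 and 2.2, if $L\ge C$ and $K\ge Cm$, then for every $r\in\{0,\dots,m\}$,*

$$\mathbb P(\hat r\ne r)\le e^{-cK}+Cv/h .$$

*In particular, if $v=0$ and $m\le cn$, the choice $h=\lceil C/\kappa\rceil$ gives $\mathbb P(\hat r\ne r)\le e^{-cn}$.*

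For fixed $\kappa$ the dimension may thus be proportional to $T$. For given $m$ the speed $\kappa$ may be as small as a multiple of $m/T$. Consistency does not require knowledge of $\kappa$: one can take $K$ to be a large multiple of $\max(m,\log T)$, provided that $n\ge C\max(m,\log T)$.

We know of no polynomial-time algorithm for (4). At a logarithmic cost, one eigenvalue computation suffices. Let

$$\hat S=\frac1K\sum_{i=1}^KD_iD_i'\,\mathbb I\{\|D_i\|^2\le Hm\},$$

and let $\tilde r$ be the number of eigenvalues of $\hat S$ that do not exceed $\gamma\tau^2$.

**Theorem 2.2.** *Under the conditions of Theorem 2.1, for a suitable $H=H(M,\chi)$,*

$$\mathbb P(\tilde r\ne r)\le C\{me^{-cK/m}+me^{-2L}+v/h\}.$$

Hence for $v=0$ and a suitable $h$, the estimator $\tilde r$ is consistent whenever $m\log^2(2m)=o(n)$.

The next result shows that Theorem 2.1 is optimal even in the simplest models. Let $\mathcal P_0$ consist of the models (1) with $p=0$, $r\le1$ and i.i.d. Gaussian errors that satisfy Assumption 2.2 with standard normal $e_t$ and $v=0$.

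**Theorem 2.3.** *For every estimator $\check r$,*

1. $\sup_{\mathcal P_0}\mathbb P(\check r\ne r)\ge\frac14e^{-n/2}$;
2. $\sup_{\mathcal P_0}\mathbb P(\check r\ne r)\ge\frac12-\sqrt{n/m}$ *if $m\ge8n+4$.*

## 3. Rank estimation beyond exact selection

Theorem 2.3 shows only that the rank can be missed by one, which would matter little in a large system. We now determine the actual size of the error.

**Assumption 3.1.** The $e_t$ are independent and centered, with identity covariance matrix, and $\mathbf E(x'e_t)^4\le M^2$ for all unit vectors $x$.

This implies Assumption 2.1 and still allows dependent components. Let $\mathcal P$ be the class of models (3), of any rank, that satisfy Assumptions 2.2 and 3.1 with $v=0$. The minimax risk is

$$\mathcal R=\inf_{\check r}\sup_{\mathcal P}\mathbf E|\check r-r|,$$

where the infimum runs over all estimators with values in $\{0,\dots,m\}$.

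When $m$ is much larger than $n$, traces of low powers of $\Omega$ remain estimable although $\Omega$ does not. Put $G=\lfloor\sqrt K\rfloor$. Call a tuple of indices in $\{1,\dots,K\}$ *separated* if any two of its entries differ by at least $2G$. Let $\hat\mu_0=m$, and for $j\ge1$ let $\hat\mu_j$ be the average of

$$(D_{i_1}'D_{i_2})(D_{i_2}'D_{i_3})\cdots(D_{i_j}'D_{i_1})$$

over all separated $j$-tuples. For a polynomial $q(x)=\sum_jq_jx^j$, let $\hat r_q$ be the element of $\{0,\dots,m\}$ nearest to $\sum_jq_j\hat\mu_j$. The polynomial should be close to one near zero and close to zero near $[1,\chi]$. We measure this by

$$\operatorname{err}(q,\varepsilon)=\max\Big\{\sup_{[0,\varepsilon]}|q-1|,\ \sup_{[1-\varepsilon,\chi+\varepsilon]}|q|\Big\}.$$

**Theorem 3.1.** *Let $L\ge2$, $m\ge C$ and $K\ge(\log m)^5$, and let $q$ have degree $k$ with $1\le k\le\log m$. Then*

$$\sup_{\mathcal P}\mathbf E|\hat r_q-r|\le m\operatorname{err}(q,CL^{-1/2})+2+C^k\Big(\sum_j|q_j|\Big)\Big\{1+\frac m{\sqrt K}+\Big(\frac mK\Big)^{k/2}\Big\}.$$

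The factor $C^k$ contains no term of order $k!$. This is what yields a sharp result when $m/n$ grows arbitrarily slowly. For the converse, define

$$g=\frac{\sqrt\chi+1}{\sqrt\chi-1},\qquad \eta_k=\frac2{2+g^k+g^{-k}} .$$

**Theorem 3.2.** *For all integers $k\ge1$ and $m_0$ with $8n+4\le m_0\le m$,*

$$\mathcal R\ge(m-m_0)\,\eta_k\Big\{1-m\Big(\frac{4n+2k}{m_0}\Big)^{(k+1)/2}\Big\}-\sqrt m .$$

The proof compares systems without cointegration to systems with about $2\eta_k(m-m_0)$ cointegrating relations. All of them are Gaussian VECMs without lags whose errors may be serially correlated, with spectral density bounded above and away from zero. The two bounds match.

**Theorem 3.3.** *Let $n\to\infty$ and $\log m=O(\log n)$.*

1. *If $m\le cn$, then eventually $\frac14e^{-n/2}\le\mathcal R\le e^{-cn}$.*
2. *If $m/n\to\infty$ and $\log m/\log n\to1$, then*
$$\mathcal R=m^{\,1-(2\log g+o(1))/\log(m/n)} .$$
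3. *If $n^{k+1}=o(m^{k-1})$ and $m^{k-2}=o(n^k)$ for a fixed integer $k\ge2$, then $\mathcal R/m\to\eta_k$.*
4. *$\mathcal R/m\to0$ if and only if $\limsup\log m/\log n\le1$.*

The loss of accuracy is abrupt. Since part 2 holds however slowly $m/n$ diverges, for any $\varepsilon>0$ a large enough fixed ratio $m/n$ eventually forces $\mathcal R\ge m^{1-\varepsilon}$. A constant factor in the dimension thus separates exact selection from an error of almost linear order. Part 3 shows that a rough count remains possible much further out. Table 1 gives its first steps.

**Table 1.** Limit of $\mathcal R/m$ in Theorem 3.3 for $\chi=4$.

| Range of $m$ | $k$ | $\eta_k$ |
|---|---|---|
| $n^{3/2}\ll m\ll n^{5/3}$ | 5 | 0.008 |
| $n^{5/3}\ll m\ll n^{2}$ | 4 | 0.024 |
| $n^{2}\ll m\ll n^{3}$ | 3 | 0.069 |
| $n^3\ll m$ | 2 | 0.180 |

## 4. Rank selection for weakly dependent errors

We return to exact selection, now for the moving average errors considered by Liang and Schienle.

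**Assumption 4.1.** Equations (1) and (2) hold with fixed $p$ and $u_t=\sum_{j\ge0}A_j\Sigma^{1/2}e_{t-j}$, where $A_0=I_m$. Moreover:

1. $e_t$ satisfies Assumption 2.1.
2. $\|\Xi\|$, $\|B_j\|$, $\|\Sigma\|$ and $\sum_{j\ge1}j\|A_j\|_F$ are at most $M$.
3. $F=\Xi(\sum_jA_j)\Sigma^{1/2}$ has rank $m-r$ and satisfies Assumption 2.2(1).

Part 3 prevents the errors from cancelling a unit root.

**Corollary 4.1.** *Let Assumption 4.1 hold.*

1. *If $\|\Phi_j\Sigma^{1/2}\|\le Me^{-\kappa j}$ and $m=o(n)$, then $\mathbb P(\hat r=r)\to1$ for $h=\lceil\kappa^{-1}\sqrt{n/m}\,\rceil$.*
2. *Suppose instead that $m=O(T^{1/4-\varepsilon})$ and $\sup_t\mathbf E(\|\beta'Y_t\|^2+\|\Delta Y_t\|^2)=O(m^3)$. Then both $\hat r$ and $\tilde r$ are consistent for $h=\lfloor T^{3/4}\rfloor$.*

Part 2 shows that in the range of Liang and Schienle no decay rate is needed. Its moment condition is much weaker than bounded variances of the stationary components, which give $O(m)$. Neither part restricts the rank. Neither needs their Assumption 4.2 on the limit of the biased least squares loadings.

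## 5. Conclusion

The cointegration rank can be selected exactly, under two moments, up to a dimension proportional to the effective sample size. Beyond that point the minimax error is given by Theorem 3.3.

Some questions remain open. We have not located the critical ratio $m/n$ for exact selection or described the risk at the jump points. The polynomial-time selector loses a factor $\log^2m$. Our tuning constants depend on $M$ and $\chi$ and have not been calibrated numerically. Lag selection and estimation of the loadings, which Liang and Schienle also study, are not treated here.

## Appendix A. Proofs

Block $b\in\mathbb Z$ consists of the times $(b-1)h<t\le bh$, and $\mathcal G_b=\mathcal F_{bh}$. By (3), $D_i=W_i+R_i+U_i$, where

$$W_i=h^{-1/2}F\sum_{t\in\text{block }i}e_t,$$

and $R_i$ and $U_i$ are the scaled increments of $N_t$ and $\nu_t$. With $\Psi_j=0$ for $j<0$, we have $R_i=\sum_{l\ge0}R_{i,l}$, where

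$$R_{i,l}=h^{-1/2}\sum_{t\in\text{block }i-l}(\Psi_{ih-t}-\Psi_{(i-1)h-t})e_t .$$

Since $1-e^{-2\kappa}\ge\kappa$, the squared norms of the coefficients of $R_{i,l}$ sum to at most

$$\sigma_l^2=2M^2L^{-1}e^{-2L(l-1)_+}.$$

Therefore

$$\mathbf E[R_{i,l}R_{i,l}'\mid\mathcal G_{i-l-1}]\preceq\sigma_l^2I_m. \tag{A.1}$$

### Proof of Theorem 2.1

*Step 1: the trend in a fixed direction.* Let $y$ be a unit vector and $S=h^{-1/2}\sum_{t\in\text{block }i}y'e_t$. We work conditionally on $\mathcal G_{i-1}$. Then $\mathbf ES^2\le1$. The square function of $S$ is at least $h^{-1}\sum_t|y'e_t|$, so its mean is at least $1/M$.

By Burkholder's (1966) inequality, the $L^{3/2}$ norm of a martingale is at least a universal multiple of that of its square function. Thus $\mathbf E|S|^{3/2}\ge a^{3/2}$ for some $a=a(M)\in(0,1]$. Hölder's inequality gives

$$a^{3/2}\le(a/2)^{3/2}+\mathbb P(|S|>a/2)^{1/4},$$

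so $\mathbb P(|S|>a/2)\ge a^6/16$. Set $\tau=a/8$ and $\gamma=a^6/64$. If $\|F'\theta\|\ge1/2$, then $|\theta'W_i|>2\tau$ has conditional probability at least $4\gamma$. The Azuma–Hoeffding inequality yields

$$\mathbb P\big(\#\{i:|\theta'W_i|>2\tau\}\le2\gamma K\big)\le e^{-cK}. \tag{A.2}$$

*Step 2: the stationary part in a fixed direction.* Let $|\cdot|_*$ be either the norm $\|y\|/\sqrt m$ or the seminorm $4|\theta'y|/\tau$, where $\|\theta\|\le2$. We claim that for $L\ge C$,

$$\mathbb P\big(\#\{i:|R_i|_*>1\}>\gamma K/8\big)\le e^{-\gamma K/16}. \tag{A.3}$$

If $|R_i|_*>1$, then $|R_{i,l}|_*>2^{-l-1}$ for some $l$. By (A.1), the latter event has probability at most $p_l=C4^l\sigma_l^2$ given $\mathcal G_{i-l-1}$. The count in (A.3) is at most $\sum_{b\le K}J_b$, where

$$J_b=\#\{l\ge0:\ 1\le b+l\le K,\ |R_{b+l,l}|_*>2^{-l-1}\}$$

is $\mathcal G_b$-measurable. If $l$ is the largest element counted, then $J_b\le l+1$. Hence

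$$\mathbf E[e^{J_b}\mid\mathcal G_{b-1}]\le1+\sum_{l\ge0:\,1\le b+l\le K}e^{l+1}p_l .$$

Iterated conditioning and monotone convergence give

$$\mathbf E\exp\Big(\sum_bJ_b\Big)\le\exp\Big(K\sum_le^{l+1}p_l\Big)\le e^{CK/L}$$

for $L\ge2$. Markov's inequality proves (A.3).

*Step 3: a good event.* Let $H_0=4\sqrt{\chi/\gamma}$. Call $i$ *regular* if

$$\|W_i\|\le H_0\sqrt m,\qquad\|R_i\|\le\sqrt m,\qquad\|U_i\|\le\tau/4 .$$

The first condition fails with conditional probability at most $\gamma/16$. Apply Azuma–Hoeffding to the first condition, (A.3) to the second and Markov's inequality to the third. Outside an event of probability $2e^{-cK}+Cv/h$, they fail for at most $\gamma K/8$, $\gamma K/8$ and $\gamma K/4$ indices respectively.

Call a point $\theta$ of the ball $B(0,2)$ *bad* if

$$\#\{i:|\theta'R_i|>\tau/4\}>\gamma K/8,$$

or if $\|F'\theta\|\ge1/2$ and the event in (A.2) occurs. By Fubini's theorem, the bad points occupy an expected fraction of at most $2e^{-cK}$ of the ball. Put $\varepsilon=\gamma\tau/(32(H_0+1))$. This fraction exceeds $\frac12(\varepsilon/2)^m$ with probability at most $4(2/\varepsilon)^me^{-cK}$.

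Let $\mathcal E$ be the event that the fraction is at most $\frac12(\varepsilon/2)^m$ and that at most $\gamma K/2$ indices are irregular. For $K\ge Cm$ we have shown that $\mathbb P(\mathcal E^c)\le e^{-cK}+Cv/h$.

*Step 4: all directions.* Fix an outcome in $\mathcal E$ and a unit vector $x$. Draw $\theta$ uniformly from $B(x,\varepsilon)$. It is bad with probability at most $1/2$. For any $y$, the mean of $|(\theta-x)'y|$ is at most $\varepsilon\|y\|/\sqrt m$. So the expected number of regular $i$ with

$$|(\theta-x)'W_i|+|(\theta-x)'R_i|>\tau/2$$

is at most $2\varepsilon(H_0+1)K/\tau=\gamma K/16$. This number exceeds $\gamma K/4$ with probability at most $1/4$. We can therefore choose a $\theta$ that is not bad and for which the number is at most $\gamma K/4$. Apart from at most $\gamma K$ indices, every $i$ is then regular and satisfies

$$|x'D_i-x'W_i|\le\tau,\qquad|x'D_i-\theta'W_i|\le\tau .$$

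If $x\in\ker\Omega$, then $x'W_i=0$. Thus $\ker\Omega$ is quiet and $\hat r\ge r$.

If $x$ lies in the range of $\Omega$, then $\|F'\theta\|\ge1-\varepsilon\sqrt\chi\ge1/2$. Since $\theta$ is not bad,

$$\#\{i\text{ regular}:|x'D_i|>\tau\}>\gamma K. \tag{A.4}$$

Every subspace of dimension greater than $r$ contains such an $x$. Hence $\hat r=r$ on $\mathcal E$. For the last assertion, note that $h=\lceil C/\kappa\rceil$ makes $K$ of order $n$. $\square$

### Proof of Theorem 2.2

Take $H=(H_0+2)^2$, so that regular indices are not truncated. On $\mathcal E$, (A.4) gives $x'\hat Sx>\gamma\tau^2$ for all unit $x$ in the range of $\Omega$. By the minimax characterization of eigenvalues, it remains to show that $\|\beta'\hat S\beta\|\le\gamma\tau^2$, where $\beta$ is an orthonormal basis of $\ker\Omega$.

Put

$$X_i=(Hm)^{-1}\beta'D_iD_i'\beta\,\mathbb I\{\|D_i\|^2\le Hm\},\qquad z=\frac{\gamma\tau^2K}{4Hm},$$

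so that $0\preceq X_i\preceq I_r$. Let $\bar R_i=\sum_{l\ge2}R_{i,l}$. Since $\beta'W_i=0$, (A.1) gives

$$\sum_i\mathbf E[X_i\mid\mathcal G_{i-2}]\preceq\frac K{Hm}\Big(\frac{8M^2}L+2\Theta\Big)I_r,\qquad\Theta=\frac1K\sum_i\mathbf E\big[\|\bar R_i+U_i\|^2\mid\mathcal G_{i-2}\big].$$

We have $\mathbf E\Theta\le C(me^{-2L}+v/h)$. For $L\ge C$, the sum is therefore at most $zI_r$ outside an event of probability $C(me^{-2L}+v/h)$.

We use the matrix Freedman inequality (Tropp, 2011, Theorem 1.2). It concerns symmetric $d\times d$ martingales that start at zero and have increments $\preceq I_d$. The probability that the largest eigenvalue reaches $z$ while the predictable quadratic variation has norm at most $z$ is at most $de^{-3z/8}$.

Apply this to $X_i-\mathbf E[X_i\mid\mathcal G_{i-2}]$, separately for even and odd $i$, and use $X_i^2\preceq X_i$. Outside a further event of probability $2me^{-3z/8}$ we obtain $\|\sum_iX_i\|\le4z$, which is the required bound. $\square$

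### Proof of Theorem 2.3

We first construct a family of processes that is also used for Theorem 3.2. Let $z_t$ be a stationary Gaussian AR(1) process with coefficient $1-\kappa$ and innovation variance $1-\kappa$. Its variance is

$$v_\kappa=\frac{1-\kappa}{\kappa(2-\kappa)}\le\frac1{2\kappa}.$$

Let $a_t$ be an independent Gaussian random walk with unit innovation variance and $a_0\sim N(0,v_\kappa)$. For $\lambda\in\{0\}\cup[1,\chi]$, a *row of type $\lambda$* is

$$\big(\sqrt\lambda\,a_t+\sqrt{\chi-\lambda}\,z_t\big)_{0\le t\le T}.$$

Suppose that $Z$ has $m$ independent rows of given types and that $O$ is orthogonal. Then $OZ$ is a sample from a model in $\mathcal P$. The types are the eigenvalues of $\Omega$, so $r$ is the number of rows of type $0$. The model has the form (1) with $p=0$ and $\Pi=-\kappa\beta\beta'$. Its errors are i.i.d. if only the types $0$ and $\chi$ occur.

The precision matrices of $(z_t)$ and $(a_t)$ have the quadratic forms

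$$\sum_{t=1}^T(\Delta x_t)^2+\frac{\kappa^2}{1-\kappa}\sum_{t=0}^Tx_t^2+\kappa(x_0^2+x_T^2)\quad\text{and}\quad\sum_{t=1}^T(\Delta x_t)^2+\Big(2\kappa+\frac{\kappa^2}{1-\kappa}\Big)x_0^2 .$$

The second is at most twice the first. After an invertible change of time coordinates, $a$ therefore has covariance $I$ and $z$ has covariance $\operatorname{diag}(1+d_i)$ with $d_i\in(-1,1]$. By the chain rule, the Kullback–Leibler divergence of the law of $z$ from that of $a$ is

$$\frac12\sum_i\{d_i-\log(1+d_i)\}=\frac T2\{\kappa^2v_\kappa-\kappa-\log(1-\kappa)\}\le\frac n2. \tag{A.5}$$

Since $d-\log(1+d)\ge d^2/4$ on $(-1,1]$, it follows that $\sum_id_i^2\le4n$.

**Lemma A.1.** *Let $k\ge0$ and $m_0\ge8n+4$. Let $\pi_0,\pi_1$ be finitely supported distributions of types whose moments agree up to order $k$. Let $Z$ have $m_0$ independent rows, the first of a type drawn from $\pi_\iota$ and the others of type $\chi$. Let $Q_\iota$ be the law of $OZ$, where $O$ is an independent Haar orthogonal matrix. Then*

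$$\mathrm{TV}(Q_0,Q_1)\le\Big(\frac{4n+2k}{m_0}\Big)^{(k+1)/2}.$$

**Proof.** Use the new time coordinates, divide by $\sqrt\chi$, and put $\theta=1-\lambda/\chi\in[0,1]$. Given $\theta$ and the first column $o$ of $O$, the columns of $OZ$ are independent $N(0,I+\theta d_ioo')$ vectors. Let $f_\theta$ be their joint density, averaged over $o$, relative to the standard Gaussian law.

A Gaussian integration, familiar from spiked covariance models (Cai et al., 2015), gives the inner product under that law:

$$\langle f_\theta,f_{\theta'}\rangle=\mathbf E\prod_i(1-\theta\theta'd_i^2\varrho^2)^{-1/2}=\sum_{j\ge0}c_j(\theta\theta')^j\,\mathbf E\varrho^{2j}.$$

Here $\varrho$ is the inner product of two independent copies of $o$, so that $\mathbf E\varrho^{2j}=(1/2)_j/(m_0/2)_j$. The $c_j$ are defined by

$$\sum_jc_jx^j=\exp\Big(\sum_{l\ge1}\frac{x^l}{2l}\sum_id_i^{2l}\Big).$$

As $\sum_id_i^{2l}\le4n$, comparison with $(1-x)^{-2n}$ shows that $0\le c_j\le(2n)_j/j!$. With $A=2n$ and $B=m_0/2$ we obtain $c_j\mathbf E\varrho^{2j}\le(A)_j/(B)_j$.

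The $j$th moments of $\theta$ under $\pi_0$ and $\pi_1$ agree for $j\le k$ and differ by at most one otherwise. Hence

$$4\,\mathrm{TV}(Q_0,Q_1)^2\le\Big\|\int f_\theta\,d(\pi_0-\pi_1)\Big\|_{L^2}^2\le\sum_{j>k}\frac{(A)_j}{(B)_j}.$$

The series converges and telescopes, because

$$(B-A-1)\frac{(A)_j}{(B)_j}=\frac{(A)_j}{(B)_{j-1}}-\frac{(A)_{j+1}}{(B)_j}.$$

Since $B-A-1\ge B/2$, its sum is at most $2\{(A+k)/B\}^{k+1}$. $\square$

To prove the theorem, compare $m$ rows of type $\chi$ with the same system after one row is changed to type $0$. For part 1, use (A.5) and the fact that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). For part 2, rotate both systems by a Haar matrix and apply Lemma A.1 with $k=0$ and $m_0=m$. The two error probabilities then sum to at least $1-2\sqrt{n/m}$. $\square$

### Proof of Theorem 3.1

*Step 1: truncation.* Put $D_{i,0}=W_i+R_{i,0}$, and $D_{i,l}=R_{i,l}$ for $l\ge1$. Then $D_{i,l}$ is a centered function of the innovations in block $i-l$. For a random vector $\xi$, write

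$$[\xi]=\sup_{\|x\|=1}\|x'\xi\|_{L^4}.$$

Independence gives $\mathbf E(\sum_ty_t'e_t)^4\le(M^2+3)(\sum_t\|y_t\|^2)^2$. Therefore $[D_{i,l}]\le Ce^{-l}$.

Let $\tilde D_i=\sum_{l<G}D_{i,l}$, and define $\tilde\mu_j$ like $\hat\mu_j$ with $\tilde D_i$ in place of $D_i$. By Chebyshev's inequality, outside an event of probability $1/m$ we have for all $i$

$$\|D_i\|+\|\tilde D_i\|\le CmK,\qquad\|D_i-\tilde D_i\|\le CmKe^{-G}.$$

Then $|\hat\mu_j-\tilde\mu_j|\le2j(CmK)^{2j}e^{-G}\le1$ for $j\le k$, because $j\le\log m\le K^{1/5}$ and $K$ is large. The exceptional event and the rounding add at most $2$ to the risk.

The matrix $\bar\Omega=\mathbf E\tilde D_i\tilde D_i'$ does not depend on $i$. By (A.1), $\|\bar\Omega-\Omega\|\le CL^{-1/2}$. Weyl's inequality gives

$$|\operatorname{tr}q(\bar\Omega)-r|\le m\operatorname{err}(q,CL^{-1/2}).$$

It therefore suffices to prove, for $1\le j\le k$, that

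$$\|\tilde\mu_j-\operatorname{tr}\bar\Omega^j\|_{L^2}\le C^j\max_{1\le d\le j}\frac{m^{\max(d,2)/2}}{K^{d/2}}. \tag{A.6}$$

*Step 2: expansion.* The statistic $\tilde\mu_j$ is an average of the traces $\operatorname{tr}\prod_a\tilde D_{i_a}\tilde D_{i_a}'$. Substitute

$$\tilde D_i\tilde D_i'=\bar\Omega+\sum_{l,l'<G}Z_i^{l,l'},\qquad Z_i^{l,l'}=D_{i,l}D_{i,l'}'-\mathbf ED_{i,l}D_{i,l'}' .$$

Then $\tilde\mu_j-\operatorname{tr}\bar\Omega^j$ becomes a sum over non-empty sets of $d\le j$ positions and over labels $(l_a,l_a')_{a\le d}$. Each term has the form

$$Q=\sum_{\mathbf i}w_{\mathbf i}X_{\mathbf i},\qquad X_{\mathbf i}=\operatorname{tr}\big(Z_{i_1}^{l_1,l_1'}\Lambda_1\cdots Z_{i_d}^{l_d,l_d'}\Lambda_d\big).$$

The sum runs over separated $d$-tuples, and the $\Lambda_a$ are powers of $\bar\Omega$ with $\prod_a\|\Lambda_a\|\le C^j$. The fraction of $j$-tuples that are not separated is at most $2j^2G/K\le1/2$. Hence $0\le w_{\mathbf i}\le2K^{-d}$.

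Absorb $\Lambda_a$ into the preceding factor, and take out the scalar $C^j\prod_ae^{-l_a-l_a'}$. Each factor of $X_{\mathbf i}$ then has the form $\xi\zeta'-\mathbf E\xi\zeta'$ with $[\xi],[\zeta]\le1$. Summed over positions and labels, the scalars total at most $C^j$. By Minkowski's inequality, (A.6) follows once we show for the normalized terms that

$$\mathbf EQ^2\le C^dm^{\max(d,2)}K^{-d}. \tag{A.7}$$

*Step 3: orthogonality.* The $a$th factor of $X_{\mathbf i}$ depends only on the blocks in $\mathcal B_a(\mathbf i)=\{i_a-l_a,i_a-l_a'\}$. These sets have diameter less than $G$ and are more than $G$ apart. Integrating out any one of these blocks turns $X_{\mathbf i}$ into zero.

Consequently $\mathbf EX_{\mathbf i}X_{\mathbf i'}=0$ unless the two tuples use the same blocks. In that case $\mathcal B_a(\mathbf i')=\mathcal B_{\sigma(a)}(\mathbf i)$ for a permutation $\sigma$, and $\mathbf i'$ is determined by $\mathbf i$ and $\sigma$.

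Note that $[\xi]\le1$ implies $\mathbf E\|\xi\|^4\le m^2$. For $d=1$ this gives $\mathbf EX_{\mathbf i}^2\le m^2$, and (A.7) follows.

*Step 4: the sum over permutations.* Let $d\ge2$. Consider the multigraph on $\{1,\dots,d\}$ formed by the two cycles $(1,\dots,d)$ and $(\sigma(1),\dots,\sigma(d))$. It has no loops, and every vertex has degree four. By independence, $\mathbf EX_{\mathbf i}X_{\mathbf i'}$ is obtained by placing a four-index tensor at each vertex and summing over one index in $\{1,\dots,m\}$ per edge.

Each vertex tensor is a difference of two tensors of the form $\mathsf T=\mathbf E[\xi_1\otimes\xi_2\otimes\xi_3\otimes\xi_4]$ with $[\xi_s]\le1$. Let stars denote an independent copy. Then $\|\xi_s'\xi_s^*\|_{L^4}\le\sqrt m$, and Hölder's inequality gives, for unit $x$,

$$\|\mathsf T\|_F^2=\mathbf E\prod_{s=1}^4\xi_s'\xi_s^*\le m^2,$$

$$\|\mathsf T(x,\cdot,\cdot,\cdot)\|_F^2=\mathbf E\Big[(x'\xi_1)(x'\xi_1^*)\prod_{s=2}^4\xi_s'\xi_s^*\Big]\le m^{3/2}.$$

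Viewed as a linear map from some of its indices to the others, a vertex tensor thus has norm at most $2m$. If there is exactly one input index, its norm is at most $2m^{3/4}$.

Order the vertices, and direct each edge from its earlier to its later end. The sum over edge indices is then a composition of the vertex maps, each tensored with an identity. It is bounded by the product of their norms. (Mingo and Speicher, 2012, use the same device for graphs of matrices.)

Call a step $\sigma(a)\to\sigma(a+1)$ of the second cycle *new* if its ends are not adjacent in the first cycle. Let $u(\sigma)$ be the number of new steps. A new step is the only edge between its ends. In a uniformly random ordering, with probability at least $1/20$, the vertex $\sigma(a+1)$ comes first and $\sigma(a)$ second among $\sigma(a)$ and its at most four neighbours. Then $\sigma(a)$ has exactly one incoming edge. Some ordering therefore has at least $u(\sigma)/20$ such vertices, and

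$$|\mathbf EX_{\mathbf i}X_{\mathbf i'}|\le(2m)^dm^{-u(\sigma)/80}.$$

Build $\sigma$ one step at a time. Each step has at most two continuations that are not new, and at most $d$ that are. Since $d\le\log m\le m^{1/80}$,

$$\sum_\sigma m^{-u(\sigma)/80}\le d\,(2+dm^{-1/80})^{d-1}\le6^d .$$

Thus $\mathbf EQ^2\le4K^{-d}(12m)^d$, which proves (A.7). $\square$

### Proof of Theorem 3.2

Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and put

$$P_k(x)=\mathcal T_k\Big(\frac{\chi+1-2x}{\chi-1}\Big).$$

Then $P_k(0)=(g^k+g^{-k})/2$, so $\eta_k=1/(1+P_k(0))$. Let $x_0<\dots<x_k$ be the points of $[1,\chi]$ with $P_k(x_i)=(-1)^i$, and let $\ell_i$ be the corresponding Lagrange polynomials. The sign of $\ell_i(0)$ is $(-1)^i$. Hence $\sum_i|\ell_i(0)|=P_k(0)$.

The signed measure

$$2\eta_k\Big(\delta_0-\sum_i\ell_i(0)\delta_{x_i}\Big)$$

annihilates polynomials of degree at most $k$, and its total absolute mass is $2$. Its positive part $\pi_0$ and negative part $\pi_1$ are therefore probability measures with equal moments up to order $k$. They satisfy $\pi_0\{0\}=2\eta_k$ and $\pi_1\{0\}=0$.

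Take $m_0-1$ rows of type $\chi$ and $m_1=m-m_0+1$ rows with independent types drawn from $\pi_\iota$. Rotate all rows by a Haar matrix, and call the resulting law $\mathbb P_\iota$. It is a mixture of models in $\mathcal P$.

Pass from $\mathbb P_0$ to $\mathbb P_1$ by changing the type distribution of one row at a time. By Haar invariance, at each change we may first rotate that row together with the $m_0-1$ fixed rows by an independent Haar matrix. The remaining rows are independent of these and have the same law before and after the change. Lemma A.1 and the triangle inequality give

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le m\Big(\frac{4n+2k}{m_0}\Big)^{(k+1)/2}.$$

Under $\mathbb P_1$ we have $r=0$. Under $\mathbb P_0$ the rank is binomial with mean $2m_1\eta_k$ and variance at most $m$. For any estimator,

$$2\sup_{\mathcal P}\mathbf E|\check r-r|\ge\mathbf E_0|\check r-2m_1\eta_k|+\mathbf E_1|\check r|-\sqrt m\ge2m_1\eta_k\{1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\}-\sqrt m .\qquad\square$$

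### Proof of Theorem 3.3

*Part 1.* Use Theorems 2.1 and 2.3 together with

$$\mathbb P(\check r\ne r)\le\mathbf E|\check r-r|\le m\,\mathbb P(\check r\ne r).$$

*Part 3.* Fix $k$ and take $q=\eta_kP_k$. Then $\operatorname{err}(q,\varepsilon)\to\eta_k$ as $\varepsilon\to0$. Let $L\to\infty$ sufficiently slowly, and note that $K\sim n/L$. Theorem 3.1 shows that

$$m\to\infty,\quad m^{k-2}=o(n^k)\quad\Longrightarrow\quad\limsup\mathcal R/m\le\eta_k. \tag{A.8}$$

Theorem 3.2 with $m_0=\lceil\delta m\rceil$, followed by $\delta\downarrow0$, shows that

$$n^{k+1}=o(m^{k-1})\quad\Longrightarrow\quad\liminf\mathcal R/m\ge\eta_k. \tag{A.9}$$

*Part 4.* Suppose that $\limsup\log m/\log n\le1$. Subsequences with bounded $m$ are covered by part 1. Along subsequences with $m\to\infty$, (A.8) applies for every $k$, and $\eta_k\to0$. Conversely, if $m\ge n^{1+\varepsilon}$ along a subsequence, then (A.9) applies there for some fixed $k$.

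*Part 2.* Put $\rho=m/n$ and $k_*=2\log m/\log\rho$. Then $k_*\to\infty$ and $k_*=o(\log m)$. We must show that $\log(m/\mathcal R)\sim k_*\log g$. Fix $\delta\in(0,1/4)$.

For the lower bound on $\mathcal R$, take $k=\lceil(1+\delta)k_*\rceil$ and $m_0=\lfloor m/2\rfloor$ in Theorem 3.2. The term subtracted inside the braces is at most $m(13/\rho)^{k/2}=m^{-\delta+o(1)}$. Also $\eta_k\ge g^{-k}/2=m^{-o(1)}$. Hence $\mathcal R\ge mg^{-k}/5$ eventually.

For the upper bound, take $k=\lfloor(1-2\delta)k_*\rfloor$ and $k'=\lceil\delta k\rceil$. Choose $L\to\infty$ with $L\le\log\rho$, and put $\varepsilon=CL^{-1/2}\to0$. Write

$$p_k(x)=\frac{P_k(x)}{P_k(0)}=\prod_{i=1}^k(1-x/y_i),\qquad y_i\in[1,\chi].$$

The $j$th Taylor coefficient of $1/p_k$ at zero lies between $0$ and $\binom{k+j-1}{j}\le2^{k+j}$. Let $q$ be the product of $p_k$ and the Taylor polynomial of $1/p_k$ of degree $k'$. Then $\sum_j|q_j|\le C^k$, and eventually $\deg q\le(1-\delta)k_*$.

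On $[0,\varepsilon]$ we have $0\le p_k\le1$, so eventually

$$|q-1|\le\sum_{j>k'}2^{k+j}\varepsilon^j\le g^{-k}.$$

On $[1-\varepsilon,\chi+\varepsilon]$ we have $|p_k|\le g^{-k}e^{o(k)}$, and the Taylor polynomial is at most $\binom{k+k'}{k'}(\chi+1)^{k'}\le e^{C\sqrt\delta k}$. Thus eventually $\operatorname{err}(q,\varepsilon)\le g^{-k}e^{C\sqrt\delta k}$.

Finally, $C^k=m^{o(1)}$, $K=m^{1-o(1)}$ and $m/K=\rho^{1+o(1)}$. Theorem 3.1 gives

$$\mathcal R\le mg^{-k}e^{C\sqrt\delta k}+m^{1-\delta+o(1)}.$$

The first term is $m^{1+o(1)}$ and dominates the second. Letting $\delta\downarrow0$ in the two bounds completes the proof. $\square$

### Proof of Corollary 4.1

Put $w_t=\Sigma^{1/2}e_t$ and $\tilde u_t=\sum_{j\ge0}(\sum_{i>j}A_i)w_{t-j}$. Then $u_t=(\sum_jA_j)w_t-\Delta\tilde u_t$ and $\mathbf E\|\tilde u_t\|^2\le C$.

For part 1, (2) gives (3) with $\Psi_j=\Phi_j\Sigma^{1/2}$ and

$$\nu_t=-\Xi\tilde u_t+\sum_{i\ge1}\sum_{j\ge0}\Phi_jA_iw_{t-i-j}.$$

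We bound the second term. Let $\Phi(z)=\sum_j\Phi_jz^j$. Substituting (2) into (1) shows that $\Xi+\Phi_j$ is the response of $Y_{t+j}$ to $u_t$, and we read the hypothesis of part 1 under the normalization $\|\Sigma^{-1}\|\le M$ of Liang and Schienle's Assumption 2.1, which we include in that hypothesis. Then $\|\Phi_j\|\le Ce^{-\kappa j}$. For each $i$, orthogonality of martingale differences bounds the $L^2$ norm of the inner sum by $C\kappa^{-1/2}\|A_i\|_F$. Hence $v\le C/\kappa$. The stated $h$ gives $L\to\infty$, $K/m\to\infty$ and $v/h\to0$, so Theorem 2.1 applies.

For part 2, multiply (1) by $\Xi$ and sum over time. Since $\Xi\alpha=0$ and $(I_m-\Xi\Gamma)\beta_\perp=0$, we obtain (3) with $\Psi_j=0$ and

$$\nu_t=(I_m-\Xi\Gamma)\beta\beta'Y_t-\Xi\sum_{j=1}^pB_j(Y_t-Y_{t-j})-\Xi\tilde u_t .$$

Assumption 2.2 then holds with $\kappa=1/2$ and $v=O(m^3)$. For $h=\lfloor T^{3/4}\rfloor$ we have $v/h\to0$, and $K/m$ grows at least like $T^\varepsilon$. The bounds in Theorems 2.1 and 2.2 tend to zero. $\square$
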